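\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{F}_{\uparrow}}
\newcommand{\urho}{\underline{\rho}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\cl}{cl}
\allowdisplaybreaks[1]

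\title{Optimal Decay Rates of the Perspective Cut-off Ratio\\ for Nonnegative Convex Functions on Box Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cut-off ratio is the fraction of the volume of the na\"ive relaxation of an on/off convex cost that the perspective relaxation removes. Xu and Lee proved that, for the cost $e^{\bc^\top\bx}-1$ on the box $\bv+u[0,1]^d$, it decays like $u^{-d}$, and they asked about more general costs. We determine how fast it can decay. We take $d\ge2$ and $\bv>0$, and we allow every nonnegative continuous convex cost on the orthant that vanishes at the origin and is not $1$-homogeneous. Among nondecreasing costs bounded by $e^{\bc^\top\bx}-1$, the exponential is optimal, including its constant. Without monotonicity it is not: the optimal rate is $u^{-(2d-1)}$, and we find the exact constant and a cost that attains it. For growth of order at most $\alpha$, the supremum of the possible decay exponents is $\max\{1,\alpha d\}$ with monotonicity and $\max\{1,\alpha d\}+d-1$ without it. Our lower bounds hold for arbitrarily large $u$, and they can fail for other large $u$. In the opposite direction, the ratio is asymptotically at most $1/2$, unless the cost stays within a bounded distance of an affine function on the boxes, and $1/2$ is attained in every dimension.
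\end{abstract}

\section{Introduction}

Many MINLO (mixed-integer nonlinear optimization) models contain a binary variable $z$ that switches a group of $d$ activities. If $z=0$, the vector $\bx$ of activity levels is $\zero$. If $z=1$, then $\bx$ ranges over a polytope $Q$ and incurs a convex cost $f(\bx)$. The perspective relaxation describes the convex hull of this disjunction (see \cite{FG,GL}), but it usually calls for a conic solver. The na\"ive relaxation keeps the constraint $y\ge f(\bx)$, and so it is both weaker and easier to use. For some costs, the two relaxations have nearly the same volume when $Q$ is a large box. We study how quickly they can approach each other as the box grows.

\paragraph{Key definitions.}
Throughout, $d\ge2$ and $\bv>0$ are fixed, and $Q_u:=\bv+u[0,1]^d$. Given a concave upper bound $\mu$ for $f$ on $Q_u$, the \emph{perspective relaxation} and the \emph{na\"ive relaxation} are
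\begin{align*}
P&:=\cl\{(\bx,y,z)~:~z\mu(\bx/z)\ge y\ge zf(\bx/z),~\bx\in zQ_u,~0<z\le1\},\\
P^0&:=\cl\{(\bx,y,z)~:~z\mu(\bx/z)\ge y\ge f(\bx),~\bx\in zQ_u,~0<z\le1\}.
\end{align*}
The \emph{cut-off ratio} is $(\vol(P^0)-\vol(P))/\vol(P^0)$. We denote it by $\rho(u)$ when $\mu$ is the concave envelope $\conc(f)$ of $f$ on $Q_u$, and by $\urho(u)$ when $\mu$ is the constant $F(u):=\max_{Q_u}f$. We have $\urho\le\rho$, and every $\mu$ between these two choices gives a ratio between $\urho$ and $\rho$.

Let $\cF$ be the class of continuous convex functions $f:\R^d_{\ge0}\to\R_{\ge0}$ with $f(\zero)=0$ that are not $1$-homogeneous. The last condition only removes costs for which $P=P^0$ on every box. Let $\cM$ consist of the $f\in\cF$ that are nondecreasing in each variable. With $\Phi(t):=\max_{[0,t]^d}f$, we say that $f$ has \emph{order at most $\alpha$} ($\alpha\ge0$) if, for every $\beta>\alpha$, we have $\Phi(t)\le\exp(t^\beta)$ for all large $t$.

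\paragraph{Background.}
The comparison of relaxations by volume goes back to \cite{LM}; see \cite{Lee} for recent work on polyhedral relaxations. \cite{LSS} compared $P$ and $P^0$ for $d=1$ and found a cut-off ratio of order $1/u$ for exponential costs. \cite{LSSX} treated piecewise-linear underestimators, and \cite{XLs} treated multivariate costs on a simplex.

The closest work, and our starting point, is \cite{XL}. For $f(\bx):=e^{\bc^\top\bx}-1$ with $\bc>0$, \cite[Theorem 4.4]{XL} states that
\begin{equation}\label{eq:XL}
\lim_{u\to\infty}u^d\rho(u)=(d+1)\lim_{u\to\infty}u^d\urho(u)=\frac{d+1}{\prod_{j=1}^dc_j}.
\end{equation}
\cite{XL} also shows that the ratio stays away from $0$ for $(\bc^\top\bx)^q$ with $q>1$. It gives a sufficient condition for the ratio to tend to $0$, and verifies the condition for two superpolynomial costs. Both \cite{XLs} and \cite{XL} leave open the asymptotic behavior for more general classes of functions. We know of no earlier lower bound on the rate of decay that holds for general convex costs.

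\paragraph{Organization and contributions.}
In Section \ref{sec:basics}, we bound the cut-off ratio in terms of superlevel sets of $f$, and we limit how steeply the hyperplanes supporting the level sets can be tilted.

In Section \ref{sec:order}, we consider costs of order at most $\alpha$. We prove that the supremum of the exponents $\tau$ for which some such cost has $\rho(u)=O(u^{-\tau})$ is
\[
\max\{1,\alpha d\}\quad\text{in }\cM,\qquad\qquad\max\{1,\alpha d\}+d-1\quad\text{in }\cF,
\]
and likewise for $\urho$. We also show that costs of polynomial growth come arbitrarily close to the exponent $d$ of \eqref{eq:XL}.

In Section \ref{sec:exp}, we prove our main result, which gives the exact constants for exponential growth. If $f\in\cF$ and $f(\bx)\le e^{\bc^\top\bx}-1$, then
\[
\limsup_{u\to\infty}u^{2d-1}\rho(u)~\ge~(d+1)\,\frac{(2d-1)^{2d-1}}{d^d}\,\min_{i\in[d]}\frac{\prod_{j\ne i}v_j}{c_i^d},
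\]
and an explicit cost gives equality. That cost is itself the perspective of an exponential, composed with an affine map. If $f$ is also nondecreasing, then $\limsup u^d\rho(u)\ge(d+1)/\prod_jc_j$, so \eqref{eq:XL} cannot be improved in this class.

In Section \ref{sec:half}, we prove the sharp bound $\limsup\rho(u)\le1/2$ for all $f\in\cF$ that are not within a bounded distance of an affine function on $\bv+\R^d_{\ge0}$. Section \ref{sec:conc} has concluding remarks.

\paragraph{Notation.}
Vectors are in boldface, $\be_j$ is the $j$-th unit vector, and $\one_S:=\sum_{j\in S}\be_j$ for $S\subseteq[d]$. We put $a^+:=\max\{a,0\}$ and $a^-:=\max\{-a,0\}$. The values of $f$ at the vertices of $Q_u$ are $F_S(u):=f(\bv+u\one_S)$, so $F=\max_SF_S$, and we put $W:=\sum_SF_S$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $f$, $d$, $\bv$ and fixed parameters. To treat both classes at once, we set
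\[
m:=0\ \text{ for the class }\cM,\qquad\qquad m:=d-1\ \text{ for the class }\cF.
\]

\section{Basics}\label{sec:basics}

Let $f\in\cF$. By \cite[Theorems 2.1 and 2.2]{XL},
\begin{equation}\label{eq:vol}
\vol(P)=\frac1{d+2}\int_{Q_u}(\mu-f),\qquad
\vol(P^0)=\int_0^1z^d\int_{Q_u}\big(z\mu(\bx)-f(z\bx)\big)\,d\bx\,dz.
\end{equation}
Define
\[
H(\bx):=(d+2)\int_0^1z^d\big(zf(\bx)-f(z\bx)\big)\,dz,\qquad D(u):=\int_{Q_u}H.
\]
Because $0\le f(z\bx)\le zf(\bx)$, we have $0\le H\le f$. Therefore
\begin{equation}\label{eq:ratio}
\frac{D(u)}{\int_{Q_u}\mu}~\le~\frac{\vol(P^0)-\vol(P)}{\vol(P^0)}=\frac{D(u)}{D(u)+\int_{Q_u}(\mu-f)}~\le~\frac{\int_{Q_u}f}{\int_{Q_u}\mu}.
\end{equation}
The upper bound is the one used in \cite[Proposition 4.6]{XL}. Our costs need not be supermodular, so we estimate the concave envelope without a triangulation.

\begin{lemma}\label{lem:env}
For $f\in\cF$, we have $\displaystyle\frac{u^dF(u)}{d+1}\le\int_{Q_u}\conc(f)\le\frac{u^dW(u)}{d+1}$.
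\end{lemma}
\begin{proof}
For $\bx=\bv+u\by\in Q_u$, let $\tau_S(\bx)$ be the least of the $d$ numbers $y_j$ ($j\in S$) and $1-y_j$ ($j\notin S$). The function $\tau_S$ is concave and has mean $1/(d+1)$ on $Q_u$. It equals $1$ at $\bv+u\one_S$ and $0$ at the other vertices. So $\sum_SF_S(u)\tau_S$ is concave and agrees with $f$ at the vertices, and hence it is at least $\conc(f)$.

Also, $\bx$ is a convex combination of $\bv+u\one_S$, with weight $\tau_S(\bx)$, and another point of $Q_u$. Because $f\ge0$, this gives $\conc(f)\ge F_S(u)\tau_S$ for each $S$. Integrating proves both bounds.
\end{proof}

Combining Lemma \ref{lem:env} with \eqref{eq:ratio}, we obtain
\begin{equation}\label{eq:work}
\urho(u)\ge\frac{D(u)}{u^dF(u)},\qquad\qquad
\frac{(d+1)D(u)}{u^dW(u)}\le\rho(u)\le\frac{(d+1)\int_{Q_u}f}{u^dF(u)}.
\end{equation}
The next lemma disposes of linear growth. It also shows that the denominators above are positive for large $u$.

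\begin{lemma}\label{lem:linear}
For $f\in\cF$ and large $u$, we have $D(u)\gtrsim u^d$. In particular, if $F(u)=O(u)$, then $\urho(u)\gtrsim1/u$.
\end{lemma}
\begin{proof}
Because $f$ is not $1$-homogeneous, the continuous function $H$ is not identically $0$. So $H\ge h>0$ on some closed ball $B$ in the open orthant. Fix $\bx$ and $z\in(0,1)$, and let $\psi(\lambda):=f(\lambda\bx)$. The function $z\psi(\lambda)-\psi(z\lambda)$ has right derivative $z(\psi'(\lambda)-\psi'(z\lambda))\ge0$. Hence $H(\lambda\bx)\ge H(\bx)$ for $\lambda\ge1$. Choose $\varepsilon>0$ with $\varepsilon B\subseteq[0,1]^d$. For large $u$ we have $\varepsilon uB\subseteq Q_u$, and so $D(u)\ge h(\varepsilon u)^d\vol(B)$.
\end{proof}

The definition of $H$ involves points $z\bx$ outside of $Q_u$, where $f$ is not controlled by its values on smaller boxes. Nevertheless, $H$ is large wherever $f$ is well above its maximum on a smaller box.

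\begin{lemma}\label{lem:H}
For $f\in\cF$, $0<\ell\le r\le u$, $\Lambda\ge1$ and $\bx\in Q_u$, we have
\[
H(\bx)\ge\Big(\frac{\Lambda}{\Lambda+1}\Big)^{d+2}\Big[\frac\ell r\big(f(\bx)-F(u-r)\big)-\Phi(\Lambda\ell)\Big].
\]
\end{lemma}
\begin{proof}
Let $\bx'\in Q_{u-r}$ be the elementwise minimum of $\bx$ and $\bv+(u-r)\one$, and let $\by:=\frac\ell r(\bx-\bx')\in[0,\ell]^d$. By convexity,
\[
f(\bx)-f(\bx-\by)\ge\frac\ell r\big(f(\bx)-F(u-r)\big).
\]
For $0<z\le\Lambda/(\Lambda+1)$, put $\lambda:=z/(1-z)\le\Lambda$. We have $z\bx=z(\bx-\by)+(1-z)\lambda\by$ and $f(\lambda\by)\le\frac\lambda\Lambda f(\Lambda\by)\le\lambda\Phi(\Lambda\ell)$. Thus
\[
zf(\bx)-f(z\bx)\ge z\big[f(\bx)-f(\bx-\by)-\Phi(\Lambda\ell)\big].
\]
We integrate over these $z$. The remaining $z$ contribute a nonnegative amount to $H(\bx)$.
\end{proof}

We will also need superlevel sets of $f$ to have large volume. Each contains the part of the box on one side of a hyperplane. Because $\bv>0$, the normal of this hyperplane cannot have very negative entries. This is the source of the extra exponent $d-1$.

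\begin{lemma}\label{lem:normal}
Let $f\in\cF$ and $\bp:=\bv+t\one_S$ with $t>0$. Suppose that $L:=\min\{L_1,\dots,L_d\}\ge2\|\bv\|_1$, that $f(\bp)>f(\bv)$, and that $f(\bp)\ge f(L_j\be_j)$ for all $j$. Then there is $\ba\in\R^d$ with $\ba^\top\one_S=1$ such that $f(\bx)\ge f(\bp)$ whenever $\bx\ge0$ and $\ba^\top(\bx-\bp)\ge0$, and
\begin{equation}\label{eq:normal}
L_ia_i+\sum_{j=1}^da_j^-v_j\le t\Big(1+\frac{2\|\bv\|_1}{L}\Big)\qquad\text{for all }i\in[d].
\end{equation}
If $f\in\cM$, then $\ba\ge0$.
\end{lemma}
\begin{proof}
The point $\bp$ is interior to the orthant, so $f$ has a subgradient $\bg$ there, and $\bg\ge0$ if $f\in\cM$. From $f(\bp)>f(\bv)$ we get $\bg^\top\one_S>0$. Let $\ba:=\bg/\bg^\top\one_S$ and $A:=\max_ja_j>0$. Only \eqref{eq:normal} remains to be proved. From $f(L_i\be_i)\le f(\bp)$ we get
\[
L_ia_i\le\ba^\top\bp=t+\ba^\top\bv\le t+A\|\bv\|_1-\sum_ja_j^-v_j.
\]
Taking $i$ with $a_i=A$ gives $LA\le t+LA/2$, so $A\le2t/L$. Substituting this bound gives \eqref{eq:normal}.
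\end{proof}

\section{Cut-off ratio for a given order of growth}\label{sec:order}

\subsection{Lower bounds}

The function $F$ is convex and nondecreasing, so either $F(u)=O(u)$ or $F(u)/u\to\infty$. In the second case, for all large integers $k$ there is a unique $u_k$ with $F(u_k)=2^k$. We have $u_k\to\infty$ and $2^k/u_k\to\infty$. We call $r_k:=u_k-u_{k-1}$ the \emph{doubling gaps}, and we put $R_k:=u_k-u_{k-2}$. A number $\ell\in(0,R_k]$ is \emph{admissible} for $k$ if $\Phi(\ell)\le2^{k-3}\ell/R_k$.

\begin{lemma}\label{lem:doubling}
Suppose that $f$ is in $\cM$ or $\cF$, and that $F(u)/u\to\infty$. For all large $k$ and all admissible $\ell$,
\[
u_k^m\,\urho(u_k)\gtrsim\frac{\ell}{R_k}\Big(\frac{r_k}{u_k}\Big)^d.
\]
\end{lemma}
\begin{proof}
Put $t:=u_{k-1}$, $r:=r_k$ and $E:=\{\bx\in Q_{t+r}:f(\bx)\ge2^{k-1}\}$. We claim that $\vol(E)\gtrsim r^du_k^{-m}$. For $f\in\cM$, this holds because $E\supseteq\bv+[t,t+r]^d$.

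For $f\in\cF$, choose $S$ with $F_S(t)=2^{k-1}$. For large $k$, Lemma \ref{lem:normal} applies with every $L_j=2\|\bv\|_1$. Using \eqref{eq:normal} at a positive entry of $\ba$ gives $\sum_ja_j^-v_j\le2t$. Fix $i\in S$, and consider the points
\[
\bx=\bp+s\one_S+\bw,\qquad\frac r4\le s\le\frac r2,\qquad w_i=0,\qquad0\le w_j\le\frac{rv_j}{8t}\quad(j\ne i).
\]
They lie in $Q_{t+r}$ once $t\ge\|\bv\|_1$, and they satisfy $\ba^\top(\bx-\bp)\ge\frac r4-\frac r{8t}\cdot2t=0$. So they lie in $E$. They form a set of volume $\frac r4\prod_{j\ne i}\frac{rv_j}{8t}$, which proves the claim.

By Lemma \ref{lem:H}, with $\Lambda=1$ and with $R_k$ in place of $r$, on $E$ we have
\[
H\ge2^{-d-2}\Big[\frac{\ell}{R_k}2^{k-2}-\Phi(\ell)\Big]\ge2^{k-d-5}\frac{\ell}{R_k}.
\]
Integrating over $E$ and using \eqref{eq:work} gives the result.
\end{proof}

We assume no regularity of growth, so we have to choose the boxes on which to apply this bound. Here and in Section \ref{sec:exp}, we choose them at running extrema. This is the classical device of P\'olya peaks from the theory of entire functions (see \cite{DS}).

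Call $k$ a \emph{record} if $r_k$ is at least every earlier gap. Suppose that the gaps are unbounded. Then there are infinitely many records, and $r_k\to\infty$ along them. A large record satisfies $R_k\le2r_k$ and $u_k\le2kr_k$. So, for admissible $\ell$, Lemma \ref{lem:doubling} gives
\begin{equation}\label{eq:record}
u_k^m\,\urho(u_k)\gtrsim\frac{\ell\,r_k^{d-1}}{u_k^d}\gtrsim\frac{\ell}{k^{d-1}u_k}.
\end{equation}
Moreover, $\ell=1$ is admissible for large records, because $2^k/R_k\ge2^k/u_k\to\infty$.

\begin{theorem}\label{thm:order}
Suppose that $f$ is in $\cM$ (with $m=0$) or in $\cF$ (with $m=d-1$), and that $f$ has order at most $\alpha$. Then, for every $\varepsilon>0$,
\[
\limsup_{u\to\infty}u^{\max\{1,\alpha d\}+m+\varepsilon}\,\urho(u)=\infty.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:linear}, we may assume that $F(u)/u\to\infty$. Fix $\beta>\alpha$. Because $F(u)\le\Phi(u+\|\bv\|_1)$, we have $k\le u_k^\beta$ for large $k$. As $\beta$ can be arbitrarily close to $\alpha$, it suffices to prove that
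\begin{equation}\label{eq:goal}
u_k^m\,\urho(u_k)\gtrsim u_k^{-\max\{1,\beta d\}}(\log u_k)^{-2d}\qquad\text{for infinitely many }k.
\end{equation}

Suppose first that the gaps are bounded. Then $\ell=R_k$ is admissible for large $k$. The product of the numbers $1-r_k/u_k=u_{k-1}/u_k$ tends to $0$, so $\sum_kr_k/u_k=\infty$. Hence $r_k/u_k\ge1/(k\log^2k)$ infinitely often, and \eqref{eq:goal} follows from Lemma \ref{lem:doubling}.

Now suppose that the gaps are unbounded, and let $k$ be a large record. If $2^k\le u_k^2$, then $k\lesssim\log u_k$, and \eqref{eq:record} with $\ell=1$ gives \eqref{eq:goal}. If $2^k>u_k^2$, take $\ell:=\min\{R_k,k^{1/\beta}\}\ge1$. Because $\beta>\alpha$, we have $\Phi(\ell)\le e^{o(k)}$. So
\[
\Phi(\ell)\le2^{k/2-3}\le2^{k-3}/u_k\le2^{k-3}\ell/R_k,
\]
and $\ell$ is admissible. If $\ell=R_k$, Lemma \ref{lem:doubling} gives $u_k^m\urho(u_k)\gtrsim k^{-d}\ge u_k^{-\beta d}$. If $\ell=k^{1/\beta}$, then \eqref{eq:record} and $1\le k\le u_k^\beta$ give
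\[
u_k^m\,\urho(u_k)\gtrsim k^{1/\beta-(d-1)}/u_k\ge\min\big\{u_k^{-1},\,u_k^{-\beta(d-1)}\big\}.
\]
In both cases \eqref{eq:goal} holds.
\end{proof}

\subsection{Matching examples}

The following examples show that, for every $\alpha\ge0$ and for both classes, the exponent $\max\{1,\alpha d\}+m$ cannot be reduced.

\begin{theorem}\label{thm:examples}
Let $\alpha>0$ and $0<\varepsilon<1$. Each of the following exists:
\begin{itemize}
\item[(a)] $f\in\cM$ of order at most $\alpha$, with $\rho(u)=O(u^{-\alpha d})$;
\item[(b)] $f\in\cF$ of order at most $\alpha$, with $\rho(u)=O(u^{-\alpha d-(d-1)})$;
\item[(c)] $f\in\cM$ of linear growth, with $\rho(u)=O(u^{-1})$;
\item[(d)] $f\in\cF$ of polynomial growth, with $\rho(u)=O(u^{-d+\varepsilon})$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $t_0>0$ so that $\exp(t^\alpha)$ is convex on $[t_0,\infty)$, and let $\varphi(t):=(\exp(t^\alpha)-\exp(t_0^\alpha))^+$. This function is convex and nondecreasing, and $\varphi(0)=0$. With $\gamma:=\min\{\alpha,1\}$, we have $s^\alpha\le1-\gamma(1-s)$ on $[0,1]$. So, for large $T$,
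\begin{equation}\label{eq:phi}
\varphi(t)\le2\varphi(T)\exp\big(-\gamma T^\alpha(1-t/T)\big),\qquad0\le t\le T.
\end{equation}

(a) Let $f(\bx):=\varphi(\one^\top\bx)$ and $T:=\one^\top\bv+du$. Writing $\bx=\bv+u\one-\bs$, we get $f(\bx)\le2F(u)\exp(-\gamma T^{\alpha-1}\one^\top\bs)$. So $\int_{Q_u}f\lesssim u^{d(1-\alpha)}F(u)$, and we apply \eqref{eq:work}.

(b) Let $f(\bx):=w\,\varphi(x_1/w)$, where $w:=1+x_2+\dots+x_d$. This is a perspective function composed with an affine map, so it is convex. Also $f(\bx)\le\varphi(x_1)$, because $w\ge1$. On $Q_u$, write $x_1=v_1+u-s_1$ and $x_j=v_j+s_j$ for $j\ge2$. Then $w=w_0+\omega$, where $w_0$ is constant and $\omega:=s_2+\dots+s_d$. With $T:=(u+v_1)/w_0$ and $t:=x_1/w$, we have $F(u)\ge\varphi(T)$ and
\[
1-\frac tT=1-\Big(1-\frac{s_1}{u+v_1}\Big)\Big(1-\frac\omega w\Big)\ge\frac12\Big(\frac{s_1}{u+v_1}+\frac\omega w\Big).
\]
By \eqref{eq:phi}, there is $\gamma'>0$ such that, for large $u$,
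\[
f(\bx)\le2wF(u)\exp\big(-\gamma'u^\alpha(s_1/u+\min\{\omega,1\})\big).
\]
Integrating separately over $\omega\le1$ and $\omega>1$ gives
\[
\int_{Q_u}f\lesssim F(u)\big(u^{1-\alpha}u^{-\alpha(d-1)}+u^{d+1}e^{-\gamma'u^\alpha}\big)\lesssim u^{1-\alpha d}F(u),
\]
and we apply \eqref{eq:work}.

(c) Let $f(\bx):=(\|\bx\|_\infty-1)^+$. Then $zf(\bx)-f(z\bx)\le1-z$, so $D(u)\le u^d$. Also $f(\bv+u\by)=u\|\by\|_\infty+O(1)$, and $\|\by\|_\infty$ is not concave on $[0,1]^d$. So $\int_{Q_u}(\conc(f)-f)\gtrsim u^{d+1}$, and we apply the equation in \eqref{eq:ratio}.

(d) With $\omega:=x_2+\dots+x_d$, let
\[
f(\bx):=\max_{t\ge0}\big\{t^dx_1-t^{d+1}\omega-t^{d+\varepsilon}\big\}.
\]
This function is convex and nonnegative, and $f(\zero)=0$. A maximizer $t$ satisfies $t^\varepsilon\le x_1$ and $t\omega\le x_1$. The first inequality shows that $f$ is continuous and has polynomial growth. Using the same $t$ at $z\bx$ gives $zf(\bx)-f(z\bx)\le(1-z)t^{d+\varepsilon}$. So, by the second inequality,
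\[
H(\bx)\le(x_1/\omega)^{d+\varepsilon}\qquad\text{and}\qquad f(\bx)\le x_1^{d+1}/\omega^d\qquad\text{on }Q_u.
\]
Both $\omega^{-d}$ and $\omega^{-d-\varepsilon}$ are integrable over $\prod_{j\ge2}[v_j,\infty)\subset\R^{d-1}$. Hence $D(u)\lesssim u^{d+1+\varepsilon}$ and $\int_{Q_u}f\lesssim u^{d+2}$. Taking $t=x_1/(2\omega)$ at the vertex $\bv+u\be_1$ gives $F(u)\gtrsim u^{d+1}$; in particular, $f$ is not $1$-homogeneous. By Lemma \ref{lem:env}, and because $2d+1>d+2$, we get $\int_{Q_u}(\conc(f)-f)\gtrsim u^{2d+1}$. The equation in \eqref{eq:ratio} finishes the proof.
\end{proof}

\begin{remark}
The cost in (d) has $\int_{Q_u}f=o(\int_{Q_u}\conc(f))$, which is the sufficient condition of \cite[Proposition 4.6]{XL}. So that condition does not require superpolynomial growth.
\end{remark}

\section{Cut-off ratio for exponential growth}\label{sec:exp}

For $\alpha=1$, the exponents of Section \ref{sec:order} are $d$ and $2d-1$. For costs of exponential type, we now remove the $\varepsilon$ and find the best constants. Fix $\bc>0$. We only need to restrict the growth along the axes:
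\begin{equation}\label{eq:type}
\limsup_{t\to\infty}\frac{\log(1+f(t\be_j))}{t}\le c_j\qquad\text{for all }j\in[d].
\end{equation}
This holds, in particular, if $f(\bx)\le e^{\bc^\top\bx}-1$. Define
\[
K_0:=\frac1{\prod_{j=1}^dc_j},\qquad\qquad K_{d-1}:=\frac{(2d-1)^{2d-1}}{d^d}\,\min_{i\in[d]}\frac{\prod_{j\ne i}v_j}{c_i^d}.
\]
Thus $K_m$ is the constant that goes with each of our two classes.

Near the vertex $\bv+u\one_S$, we use the coordinates $\bs\ge0$ given by
\begin{equation}\label{eq:corner}
\bx=\bv+u\one_S-\sum_{j\in S}s_j\be_j+\sum_{j\notin S}s_j\be_j.
\end{equation}
The points with $\bs\in[0,u/2)^d$ form the \emph{corner} $C_S\subseteq Q_u$. The $2^d$ corners are disjoint. We first sharpen the volume estimate in the proof of Lemma \ref{lem:doubling}.

\begin{lemma}\label{lem:cap}
Suppose that $f$ is in $\cM$ or $\cF$ and satisfies \eqref{eq:type}. Suppose that $0<\sigma_-<\sigma:=\liminf_{u\to\infty}\frac1u\log W(u)$, and fix $R,\delta>0$. Then, for all large $u$, all $S\subseteq[d]$, and all $r\in(0,R]$ with $F_S(u-r)\ge\delta W(u)$,
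\[
\vol\{\bx\in C_S:f(\bx)\ge F_S(u-r)\}\ge\frac{K_m}{u^m}\cdot\frac{(\sigma_-r)^d}{d!}.
\]
\end{lemma}
\begin{proof}
Choose $\sigma_1\in(\sigma_-,\sigma)$, and let $L_j:=\sigma_1u/c_j$. By \eqref{eq:type}, $f(L_j\be_j)\le e^{(\sigma_1+o(1))u}$, which is less than $\delta W(u)$ for large $u$. So Lemma \ref{lem:normal} applies with $t=u-r$. In particular $S\ne\emptyset$, and there is a constant $C$ such that
\begin{equation}\label{eq:budget}
\frac{\sigma_1u}{c_i}\,a_i+\sum_{j=1}^da_j^-v_j\le u+C\qquad\text{for all }i\in[d].
\end{equation}
For large $u$, this gives $a_i\le c_i/\sigma_-$ for all $i$. Taking $i$ with $a_i>0$, it also gives $a_j^-=O(u)$ for all $j$.

We will choose numbers $b_j$, bounded below by a positive constant, with $b_j\ge a_j$ for $j\in S$ and $b_j\ge a_j^-$ for $j\notin S$. In the coordinates \eqref{eq:corner}, we then have $\ba^\top(\bx-\bp)\ge r-\bb^\top\bs$. So $f\ge F_S(u-r)$ on the simplex $\{\bs\ge0:\bb^\top\bs\le r\}$. This simplex lies in $C_S$ for large $u$, and its volume is $r^d/(d!\prod_jb_j)$. It therefore suffices to arrange that
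\begin{equation}\label{eq:prod}
\sigma_-^d\prod_{j=1}^db_j\le u^m/K_m.
\end{equation}

For the class $\cM$, we have $\ba\ge0$. We take $b_j:=c_j/\sigma_-$ for all $j$, and \eqref{eq:prod} holds with equality.

For the class $\cF$ and $|S|\ge2$, we take $b_j:=c_j/\sigma_-$ for $j\in S$ and $b_j:=a_j^-+1$ for $j\notin S$. Then $\prod_jb_j=O(u^{d-2})$, so \eqref{eq:prod} holds for large $u$.

For the class $\cF$ and $S=\{i\}$, we have $a_i=1$. We take $b_i:=1$ and $b_j:=a_j^-+1$ for $j\ne i$. With $\xi:=\sigma_-/c_i$, \eqref{eq:budget} gives, for large $u$,
\[
0<\sum_{j\ne i}b_jv_j\le u\Big(1-\frac{\sigma_1}{c_i}\Big)+C+\|\bv\|_1\le u(1-\xi).
\]
So $0<\xi<1$, and
\[
\sigma_-^d\prod_{j=1}^db_j
\le\frac{c_i^d\,u^{d-1}}{\prod_{j\ne i}v_j}\cdot\frac{\xi^d(1-\xi)^{d-1}}{(d-1)^{d-1}}
\le\frac{c_i^d\,u^{d-1}}{\prod_{j\ne i}v_j}\cdot\frac{d^d}{(2d-1)^{2d-1}}
\le\frac{u^{d-1}}{K_{d-1}}.
\]
The first inequality is the arithmetic--geometric mean inequality for the numbers $b_jv_j$ ($j\ne i$). The second holds because $\xi^d(1-\xi)^{d-1}$ is largest at $\xi=d/(2d-1)$.
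\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $f$ satisfies \eqref{eq:type}.
\begin{itemize}
\item[(a)] If $f\in\cM$, then
\[
\limsup_{u\to\infty}u^d\rho(u)\ge(d+1)K_0\qquad\text{and}\qquad\limsup_{u\to\infty}u^d\urho(u)\ge K_0.
\]
\item[(b)] If $f\in\cF$, then
\[
\limsup_{u\to\infty}u^{2d-1}\rho(u)\ge(d+1)K_{d-1}\qquad\text{and}\qquad\limsup_{u\to\infty}u^{2d-1}\urho(u)\ge K_{d-1}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
If $F(u)=O(u)$, then $u^{d+m}\urho(u)\to\infty$ by Lemma \ref{lem:linear}. If $F(u)/u\to\infty$ and the doubling gaps are unbounded, then \eqref{eq:record} with $\ell=1$ gives $u_k^{d+m}\urho(u_k)\gtrsim r_k^{d-1}\to\infty$ along the records. So we may assume that $F(u)/u\to\infty$ and that all gaps are at most some $\bar r$. By \eqref{eq:work} and $F\le W$, it suffices to prove that
\begin{equation}\label{eq:DW}
\limsup_{u\to\infty}\frac{u^mD(u)}{W(u)}\ge K_m.
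\end{equation}
Let $\sigma:=\liminf\frac1u\log W(u)$. Because the gaps are bounded, $\sigma>0$. Because $f(\bx)\le\max_jf(\|\bx\|_1\be_j)$, \eqref{eq:type} gives $\sigma<\infty$. Fix $0<\sigma_-<\sigma<\sigma_+$, $\delta\in(0,1)$ and $\Lambda\ge1$, and put $\theta:=(\Lambda/(\Lambda+1))^{d+2}$.

First, we replace $H$ by a truncation of $f$. For each positive integer $n$, we have $F(u-(n+1)\bar r)\le2^{-n}F(u)$ for large $u$. So we can fix $R\ge1/\delta$ such that $F(u-R)\le\delta F(u)/2$ for large $u$. Also $\Phi(\Lambda R)\le\delta F(u)/2$ for large $u$. Lemma \ref{lem:H} with $\ell=r=R$, together with $H\ge0$, gives
\begin{equation}\label{eq:trunc}
D(u)\ge\theta\sum_{S\subseteq[d]}\int_{C_S}\big(f-\delta W(u)\big)^+.
\end{equation}

Second, we integrate over the levels of $f$ in each corner. Let $\delta W(u)<y<F_S(u)$. Because $F_S$ is convex and $F_S(u-R)<y$, there is a unique $r\in(0,R)$ with $F_S(u-r)=y$. For $s\in[0,R]$, we have $F_S(u-s)>y$ exactly when $s<r$. So, for large $u$, Lemma \ref{lem:cap} gives
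\[
\vol\{\bx\in C_S:f(\bx)\ge y\}\ge\frac{K_m\sigma_-^d}{u^m}\int_{\{s\in[0,R]\,:\,F_S(u-s)>y\}}\frac{s^{d-1}}{(d-1)!}\,ds.
\]
This also holds for all other $y>\delta W(u)$, because the domain of integration is then empty. We integrate over $y>\delta W(u)$ and sum over $S$. With \eqref{eq:trunc}, we get
\begin{align}
D(u)&\ge\frac{\theta K_m\sigma_-^d}{u^m}\int_0^R\frac{s^{d-1}}{(d-1)!}\sum_{S\subseteq[d]}\big(F_S(u-s)-\delta W(u)\big)^+ds\notag\\
&\ge\frac{\theta K_m\sigma_-^d}{u^m}\int_0^R\frac{s^{d-1}}{(d-1)!}\big(W(u-s)-2^d\delta W(u)\big)^+ds\label{eq:conv}
\end{align}
for all large $u$.

Finally, we choose $u$. The function $W(u)e^{-\sigma_+u}$ is continuous and positive on some interval $[u^*,\infty)$, and its lower limit is $0$. So there are arbitrarily large $u$ at which it takes its minimum over $[u^*,u]$. For such $u\ge u^*+R$, we have $W(u-s)\ge e^{-\sigma_+s}W(u)$ for $0\le s\le R$. Hence \eqref{eq:conv} gives
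\[
\limsup_{u\to\infty}\frac{u^mD(u)}{W(u)}\ge\theta K_m\sigma_-^d\int_0^{1/\delta}\frac{s^{d-1}}{(d-1)!}\big(e^{-\sigma_+s}-2^d\delta\big)^+ds.
\]
As $\delta\to0$, the integral increases to $\sigma_+^{-d}$. Letting $\Lambda\to\infty$ and $\sigma_\pm\to\sigma$ proves \eqref{eq:DW}.
\end{proof}

By \eqref{eq:XL}, the exponential gives equality in (a). For equality in (b), the proof of Lemma \ref{lem:cap} tells us what to look for. The cost should be largest at a vertex $\bv+u\be_i$, and along the edge leading to that vertex it should use only the fraction $d/(2d-1)$ of the permitted growth rate $c_i$.

\begin{theorem}\label{thm:extremal}
Let $i$ attain the minimum in the definition of $K_{d-1}$, and let
\[
f(\bx):=w(\bx)\big(e^{c_ix_i/w(\bx)}-1\big),\qquad\text{where}\quad w(\bx):=1+\frac1d\sum_{j\ne i}\frac{x_j}{v_j}.
\]
Then $f\in\cF$, $f(\bx)\le e^{\bc^\top\bx}-1$, and
\[
\lim_{u\to\infty}u^{2d-1}\rho(u)=(d+1)\lim_{u\to\infty}u^{2d-1}\urho(u)=(d+1)K_{d-1}.
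\]
\end{theorem}
\begin{proof}
As in Theorem \ref{thm:examples}(b), $f$ is convex and $f(\bx)\le e^{c_ix_i}-1$. Equality holds on the $i$-th axis, so $f\in\cF$. Put
\[
w_0:=w(\bv)=\frac{2d-1}{d},\qquad\sigma:=\frac{c_i}{w_0},\qquad T:=u+v_i.
\]
We have $F_{\{i\}}(u)\sim w_0e^{\sigma T}$. At every other vertex, $x_i/w$ stays bounded, so $F_S(u)=O(u)$. Hence $W(u)\sim F(u)\sim w_0e^{\sigma T}$.

For $j\ne i$, write $x_j=v_j+s_j$. Then $w=w_0+\omega$, where $\omega:=\sum_{j\ne i}s_j/(dv_j)$. Integrating over $x_i$ first gives
\[
\int_{Q_u}f=\frac{e^{\sigma T}}{c_i}\int_{[0,u]^{d-1}}(w_0+\omega)^2\exp\Big(-\frac{\sigma T\omega}{w_0+\omega}\Big)\,d\bs+O(u^{d+1}).
\]
The part of the last integral with $\omega>1$ is exponentially small. On the part with $\omega\le1$, we rescale $\bs$ by $T$ and use dominated convergence. We obtain
\begin{equation}\label{eq:laplace}
\int_{Q_u}f\sim\frac{w_0^2e^{\sigma T}}{c_i}\prod_{j\ne i}\frac{w_0dv_j}{\sigma T}
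\sim\frac{(2d-1)^{d-1}\prod_{j\ne i}v_j}{\sigma^d}\cdot\frac{F(u)}{u^{d-1}}
=K_{d-1}\frac{F(u)}{u^{d-1}}.
\end{equation}

It remains to show that $D(u)\sim\int_{Q_u}f$. Fix $\zeta\in(0,1)$. For $\bx\in Q_u$ and $0\le z\le\zeta$,
\[
\frac{c_izx_i}{w(z\bx)}\le\frac{c_i\zeta}{1+\zeta(w_0-1)}\,T=:\sigma'T,
\]
and $\sigma'<\sigma$. So $f(z\bx)\lesssim ue^{\sigma'T}$, which is negligible by \eqref{eq:laplace}. Keeping only $z\le\zeta$ in the definition of $H$ gives $D(u)\ge(\zeta^{d+2}-o(1))\int_{Q_u}f$. As $\zeta$ is arbitrary and $H\le f$, we get $D(u)\sim\int_{Q_u}f$. Both limits now follow from \eqref{eq:ratio}, \eqref{eq:work} and \eqref{eq:laplace}.
\end{proof}

\begin{example}
Let $d=2$ and $\bc=\bv=\one$. The cost $e^{x_1+x_2}-1$ has $\rho(u)\sim3/u^2$. The smaller cost $(1+x_2/2)(e^{x_1/(1+x_2/2)}-1)$ has $\rho(u)\sim81/(4u^3)$. No cost in $\cF$ that is bounded by $e^{x_1+x_2}-1$ satisfies $\rho(u)\le C/u^3$ for all large $u$ with $C<81/4$.
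\end{example}

\begin{remark}\label{rem:liminf}
The upper limits in Theorems \ref{thm:order} and \ref{thm:main} cannot in general be replaced by lower limits. Let $t_k:=10^k$ and $f(\bx):=\sum_{k\ge1}e^{t_k/2}(\bc^\top\bx-t_k)^+$. Then $f\in\cM$, and $f$ satisfies \eqref{eq:type}. Choose $u$ with $\bc^\top(\bv+u\one)=t_k+e^{-t_k/4}$, so that $F(u)\ge e^{t_k/4}$. On $Q_u$, the terms before the $k$-th are $O(t_ke^{t_k/20})$ in total, and the later terms vanish. The $k$-th term is supported on a set of volume $O(e^{-dt_k/4})$. By \eqref{eq:work}, $\rho(u)$ is exponentially small along this sequence of $u$.
\end{remark}

\section{The largest asymptotic cut-off ratio}\label{sec:half}

We now ask how much the perspective relaxation can cut off on a large box. The cost $(\one^\top\bx-\one^\top\bv)^+$ is affine on every $Q_u$, so it has $\vol(P)=0$ and $\rho\equiv1$. If we exclude costs that are affine up to a bounded error, then the answer is one half.

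\begin{theorem}\label{thm:half}
Let $f\in\cF$ and $\mu:=\conc(f)$. For every $u>0$,
\begin{equation}\label{eq:half}
\vol(P^0)\le2\vol(P)+\|\bv\|_1u^{d-1}F(u).
\end{equation}
If $f$ is not within a bounded distance of any affine function on $\bv+\R^d_{\ge0}$, then $\limsup_{u\to\infty}\rho(u)\le1/2$.
\end{theorem}
\begin{proof}
The function $g:=\mu-f$ is concave and nonnegative on $Q_u$. For $\bx\in Q_u$, let $\bw:=z\bx+(1-z)\bv\in Q_{zu}$. By concavity and $\mu\ge0$, we have $z\mu(\bx)\le\mu(\bw)$. Changing variables in \eqref{eq:vol} gives
\[
\vol(P^0)\le\int_0^1\int_{Q_{zu}}g(\bw)\,d\bw\,dz+\int_0^1\int_{Q_{zu}}\big(f(\bw)-f(\bw-(1-z)\bv)\big)\,d\bw\,dz.
\]
The part of $Q_{zu}$ outside of $Q_{zu}-(1-z)\bv$ has volume at most $\|\bv\|_1u^{d-1}$. Because $f\ge0$, the second term is at most $\|\bv\|_1u^{d-1}F(u)$.

For the first term, we use a standard argument for concave functions along rays. Write $\bw=\bv+t\bb$, with $\bb\ge0$, $\|\bb\|_\infty=u$ and $0\le t\le1$. Then $\bw\in Q_{zu}$ exactly when $z\ge t$, so the term equals $\int_{Q_u}(1-t)g$. For fixed $\bb$, the function $g(\bv+t\bb)/(1-t)$ is nondecreasing in $t$, because $g$ is concave and nonnegative. The function $1-t$ is decreasing, and it has mean $2/(d+2)$ under the weight $t^{d-1}(1-t)$. Chebyshev's integral inequality with this weight gives
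\[
\int_0^1t^{d-1}(1-t)g(\bv+t\bb)\,dt\le\frac2{d+2}\int_0^1t^{d-1}g(\bv+t\bb)\,dt.
\]
So the first term is at most $\frac2{d+2}\int_{Q_u}g=2\vol(P)$. This proves \eqref{eq:half}.

Let $G(u):=\max_{Q_u}g$. The envelopes increase with $u$, so $G$ is nondecreasing. Suppose that $G\le\Gamma$ for a constant $\Gamma$. Then the envelopes converge to a concave function $\nu$ on $\bv+\R^d_{\ge0}$ with $\nu-\Gamma\le f\le\nu$. By separation, some affine function lies between $\nu-\Gamma$ and $f$ on the interior of this set. It is within $\Gamma$ of $f$, contrary to our hypothesis. Hence $G(u)\to\infty$.

Fix $T>0$, and for $u>T$ choose $S$ with $F_S(u)=F(u)$. Then
\[
G(u)\ge g(\bv+T\one_S)\ge\frac TuF(u)-F(T).
\]
So $\limsup F(u)/(uG(u))\le1/T$, and as $T$ is arbitrary, $F(u)=o(uG(u))$. The region under the graph of $g$ contains a pyramid of height $G(u)$ over $Q_u$, so $\vol(P)\ge u^dG(u)/((d+1)(d+2))$. Thus \eqref{eq:half} gives $\vol(P^0)\le(2+o(1))\vol(P)$.
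\end{proof}

\begin{example}
The bound $1/2$ is attained in every dimension by $f(\bx):=\bc^\top\bx-\log(1+\bc^\top\bx)\in\cM$, where $\bc>0$. Dropping the linear term changes neither $H$ nor $\conc(f)-f$, so we work with $\hat f(\bx):=-\log(1+\bc^\top\bx)$. Its mean on $Q_u$ is $-\log u+O(1)$. From $|\hat f(z\bx)-\hat f(\bx)|\le|\log z|$, we get $H=-\hat f/(d+1)+O(1)$.

The value of $\hat f$ is $O(1)$ at $\bv$, and it is $-\log u+O(1)$ at the other vertices. The least concave function on $[0,1]^d$ that is $0$ at the origin and $-1$ at the other vertices is $-\|\by\|_\infty$, which has mean $-d/(d+1)$. So $\conc(\hat f)$ has mean $-\frac d{d+1}\log u+O(1)$. Therefore both $D(u)$ and $\int_{Q_u}(\conc(f)-f)$ equal $u^d\big(\frac{\log u}{d+1}+O(1)\big)$. In particular, $f$ satisfies the hypothesis of Theorem \ref{thm:half}, and $\rho(u)\to1/2$.

For the same cost, $\int_{Q_u}(F(u)-f)\gtrsim u^{d+1}$, so $\urho(u)\to0$. Thus the agreement of $\rho$ and $\urho$ up to a constant factor in \eqref{eq:XL} does not extend to all of $\cM$.
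\end{example}

\section{Concluding remarks}\label{sec:conc}

For $d\ge2$, $\bv>0$ and costs in $\cF$, we determined how far the decay rate in \eqref{eq:XL} can be improved by changing the cost.
\begin{itemize}
\item Among nondecreasing costs satisfying \eqref{eq:type}, neither the rate $u^{-d}$ nor its constant can be improved.
\item Among all costs satisfying \eqref{eq:type}, the best rate is $u^{-(2d-1)}$, and the best constant for $\rho$ is $(d+1)K_{d-1}$.
\item For growth of order at most $\alpha$, the supremum of the decay exponents is $\max\{1,\alpha d\}$ for nondecreasing costs, and it is larger by exactly $d-1$ for general costs.
\item Unless the cost is affine on $\bv+\R^d_{\ge0}$ up to a bounded error, the na\"ive relaxation has asymptotically at most twice the volume of the perspective relaxation, and the factor two is attained.
\end{itemize}
Two questions remain. For the class $\cF$ and $\alpha<1/d$, we do not know whether the supremum $d$ of the exponents is attained. Also, the constant $K_{d-1}$ depends on the position of the box relative to the boundary of the orthant, and it would be interesting to find its analogue for other scaled polytopes.

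\end{document}
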